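# The Minimax Regret of Adaptive Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive estimators of the slope function are usually judged by their maximum risk over a smoothness class. This paper asks how much an estimator must lose, at the true slope, to principal components regression with the best number of components. When the eigenvalues decay like $j^{-\alpha}$ and the slope coefficients like $j^{-\beta}$, the minimax value of this regret is of order $n^{-(2\beta+1)/(\alpha+2\beta+1)}$. This is less than the variance of a single coefficient at the usual cutoff. A James–Stein rule with data-driven blocks attains the rate adaptively. Over Sobolev classes we also find the exact constant, in terms of one universal number, and the exact point beyond which all cutoffs can be dominated at once. A second block thresholding rule attains both adaptively.

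**Keywords:** Block thresholding; Domination; Functional data analysis; James–Stein estimator; Minimax regret; Oracle inequality.

**AMS Subject Classification:** Primary 62J05; secondary 62C20, 62G20.

## 1 Introduction

Regression on curves is a basic tool for the analysis of spectra, growth records and other functional data. In the functional linear model the data are $n$ independent and identically distributed pairs satisfying
$$Y_i=a+\int_0^1X_i(t)b(t)\,dt+Z_i,\tag{1}$$
where $Z_i\sim N(0,\sigma^2)$ is independent of $X_i$. The standard estimator of the slope $b$ is the least squares fit $\hat b_m$ on the first $m$ empirical principal components.

Suppose that the covariance eigenvalues decay like $j^{-\alpha}$ and the coefficients of $b$ like $j^{-\beta}$. Hall and Horowitz (2007) showed that $m\asymp n^{1/(\alpha+2\beta)}$ gives the minimax rate $n^{-(2\beta-1)/(\alpha+2\beta)}$ under squared $L_2$ loss. Cai and Zhou (2008) attained this rate without knowing $\alpha$ or $\beta$, by applying the James–Stein rule to blocks of empirical coefficients. See also Comte and Johannes (2012) for a data-driven dimension, and Meister (2011) for sharp minimax constants.

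The James–Stein rule is best known for a different property: it improves on least squares at every parameter value. Its use by Cai and Zhou therefore suggests a question. *Can one estimator be as good as the best of the fits $\hat b_0,\hat b_1,\dots$ at every slope? If not, by how much must it fall short?* We call the shortfall the regret. The benchmark is a strong one. Under prediction loss and Gaussian design, Kim et al. (2026) show that it is within a constant factor of every monotone spectral filter.

We prove that the smallest possible maximum regret is of order
$$n^{-(2\beta+1)/(\alpha+2\beta+1)}.\tag{2}$$
Two effects produce this rate. Not knowing the best cutoff $m$ costs a constant times the variance of the $m$th coefficient, which is of order $m^\alpha/n$. Shrinking the first $m$ coefficients earns a James–Stein gain, which at the relevant scale is at least of order $m^{2\alpha+2\beta+1}/n^2$ throughout the class. The gain overtakes the cost at $m\asymp n^{1/(\alpha+2\beta+1)}$. One estimator can therefore dominate all larger cutoffs, including that of Hall and Horowitz. Over Sobolev classes we determine both the minimax regret and the crossing point up to a factor $1+o(1)$.

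The closest earlier results concern Gaussian mean models. With equal variances $1/n$, Bellec and Yang (2020), improving on Kneip (1994), obtained regret $O(1/n)$ for ordered smoothers. Smoothness plays no role there. For inverse problems, oracle inequalities with leading factor $1+o(1)$ were given by Cavalier et al. (2002) and Cavalier and Tsybakov (2002). Inequalities with leading factor one and a positive remainder were given by Dalalyan and Salmon (2012) and Abramovich et al. (2018). Even a remainder equal to the variance of the last retained coefficient would yield only $n^{-2\beta/(\alpha+2\beta)}$. We reach (2) through an oracle inequality whose remainder becomes negative.

Peng and Yang (2022) studied when ideal averaging of nested models improves on ideal selection. Chen, Klusowski and Tan (2023) showed that an isotonic James–Stein rule beats the *data-selected* nested model, provided that successive dimensions are sufficiently separated. Our first procedure is an unequal-variance form of their rule, which is related to the monotone modulation of Beran and Dümbgen (1998). We compare it with the oracle and need no separation. To our knowledge the rate (2), the exact constant and the domination threshold are new, even in the sequence model.

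Section 2 defines the procedures, Section 3 states their properties and the lower bounds, and Section 4 contains the proofs.

## 2 Methodology

Given the design, model (1) reduces exactly to a Gaussian sequence model with increasing variances. We describe this reduction and then the two procedures. Throughout, $\sigma$ is known.

### 2.1 Spectral decomposition

Let $K$ be the covariance operator of $X$, assumed positive definite. Let $\hat K$ be the empirical covariance operator, centered at $\bar X$ and with divisor $n$. Denote their ordered eigenvalues by $\theta_j,\hat\theta_j$ and their orthonormal eigenbases by $\{\phi_j\},\{\hat\phi_j\}$. Put $b_j=\langle b,\phi_j\rangle$ and $\mu_j=\langle b,\hat\phi_j\rangle$. For $\hat\theta_j>0$ define
$$y_j=\frac1{n\hat\theta_j}\sum_{i=1}^n(Y_i-\bar Y)\langle X_i-\bar X,\hat\phi_j\rangle,\qquad v_j=\frac{\sigma^2}{n\hat\theta_j},$$
and set $v_j=\infty$ otherwise. The vectors of empirical scores are centered and orthogonal. Hence, given the design,
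$$y_j=\mu_j+e_j,\qquad e_j\sim N(0,v_j)\text{ independent},\qquad v_1\le v_2\le\cdots.\tag{3}$$

Write $\mathbb E_X$ for expectation given the design, and $V_m=\sum_{j\le m}v_j$. The conditional risk of $\hat b_m=\sum_{j\le m}y_j\hat\phi_j$ is
$$R_m=V_m+\sum_{j>m}\mu_j^2,$$
read as infinite when $\hat\theta_m=0$. The regret of an estimator $\tilde b$ is
$$\operatorname{Reg}(\tilde b,b)=\mathbb E\|\tilde b-b\|^2-\mathbb E\min_{m\ge0}R_m .$$
Thus the oracle may use both $b$ and the design. Our lower bounds use only nonrandom cutoffs, so all results also hold for the benchmark $\min_m\mathbb ER_m$.

Let $N=\max\{k\ge0:V_k\le\sigma^2\log n\}$. Both procedures have the form $\sum_{j\le N}\hat\mu_j\hat\phi_j$. For an interval $B$ of indices put
$$S_B=\sum_{j\in B}y_j^2,\quad T_B=\sum_{j\in B}\mu_j^2,\quad V_B=\sum_{j\in B}v_j,\quad \bar v_B=\max_{j\in B}v_j .$$
The James–Stein rule on $B$ is
$$\hat\mu_j=(1-\lambda V_B/S_B)_+\,y_j,\qquad j\in B.\tag{4}$$

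### 2.2 A James–Stein rule with data-driven blocks

The estimator $\hat b^{\rm iso}$ is computed in two steps.

1. Fit a nonincreasing sequence to $(y_j^2/v_j)_{j\le N}$ by least squares with weights $v_j$, using the pool-adjacent-violators algorithm. Take its level sets as blocks.
2. Apply (4) with $\lambda=3/2$ on each block.

Write $a_I=(S_I/V_I)^{1/2}$. By the min–max formula for isotonic regression, $\hat\mu_j=(1-h_j)y_j$, where
$$h_j=\min\Big\{1,\frac3{2x_j^2}\Big\},\qquad x_j=\min_{i\le j}\max_{j\le k\le N}a_{[i,k]}.\tag{5}$$

### 2.3 A sharp block thresholding procedure

The exact cost of an unknown cutoff comes from a problem with no parameters. For $z\sim N(\nu,I_L)$ let $r(\nu)=\min_{0\le k\le L}(k+\sum_{l>k}\nu_l^2)$, and define
$$\rho_L=\inf_\delta\sup_{\nu\in\mathbb R^L}\{\mathbb E\|\delta(z)-\nu\|^2-r(\nu)\},\qquad \rho_*=\sup_L\rho_L.\tag{6}$$
Lemma 1 shows that $0<\rho_*<\infty$.

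Put $\ell=\lceil\log n\rceil$ and $P=\ell^{11}$. We first define a *window rule* on an interval, relabelled as $1,\dots,L$. Let $z_j=y_j/\sqrt{v_j}$ and $v_0=0$. Let $(\delta_j^{(k)})_{j\ge k}$ be a rule based on $(z_j)_{j\ge k}$ whose maximum regret in the sense of (6) is at most $\rho_*+1/\ell$. Set
$$\hat\mu_j=v_j^{-1/2}\sum_{k\le j}(v_k-v_{k-1})\,\delta_j^{(k)}.\tag{7}$$

For each offset $t\in\{0,\dots,P-1\}$ proceed as follows.

1. Keep $y_j$ for $j\le t$. Cut $\{t+1,\dots,N\}$ into consecutive periods of length $P$, and estimate the leftover coefficients by zero.
2. Call the first $\ell^5$ indices of period $i$ the detector $D_i$, and the rest the window $W_i$. Split each window into blocks of length $\ell^4$.
3. Let $\hat\imath$ be the last $i$ with $S_{D_i}>2V_{D_i}$, or $0$ if there is none.
4. If $\hat\imath\ge1$, use (7) on $W_{\hat\imath}$. Use (4) with $\lambda=1+1/\ell$ on every detector and on every block of the other windows.

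The estimator $\hat b^\sharp$ is the average over the offsets, as in the cycle spinning of Coifman and Donoho (1995). If $N<2P$, set $\hat b^\sharp=\hat b^{\rm iso}$. The detectors make the choice of window independent of the data in the windows.

**Remark 1.** The purpose of $\hat b^\sharp$ is to identify the exact constants. Its block lengths are too large for practical use, and we have no closed form for $\rho_*$. In contrast, $\hat b^{\rm iso}$ takes $O(N)$ operations once the $y_j$ are available.

## 3 Theoretical properties

We begin with a finite-sample inequality. It requires only the doubling condition
$$v_j\le A\,v_{\lceil j/2\rceil},\qquad j\le N.\tag{8}$$
For weights $0\le f_1\le\dots\le f_m\le1$, not all zero, and $z\ge0$, define the gain
$$G_m(f,z)=\frac{\big(\sum_{j\le m}f_jv_j-z\big)_+^2}{\sum_{j\le m}f_j^2(v_j+\mu_j^2)} .$$

**Theorem 1.** *For every design satisfying (8), every $b\in L_2$, every $1\le m\le N$ and all such weights,*
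$$\mathbb E_X\|\hat b^{\rm iso}-b\|^2\le R_m+C_Av_m-\tfrac9{16}G_m(f,0),$$
*where $C_A$ depends only on $A$.*

We next consider the two classes used by Cai and Zhou:
$$\mathcal B^\beta(M)=\{b:|b_j|\le Mj^{-\beta}\text{ for all }j\},\qquad \mathcal S^\beta(M)=\Big\{b:\sum_jj^{2\beta-1}b_j^2\le M\Big\}.$$
Here $\beta>1/2$ in the first class and $\beta\ge1/2$ in the second, so balls of $L_2$ are included. Write
$$d=\alpha+2\beta+1,\qquad q=2\alpha+2\beta+1,\qquad s=\beta-\tfrac12 .$$
We use the following conditions on the design.

- **(A)** $M_0^{-1}j^{-\alpha}\le\theta_j\le M_0j^{-\alpha}$ with $\alpha>1$, and $\sup_j\mathbb E|\theta_j^{-1/2}\langle X-\mathbb EX,\phi_j\rangle|^k\le M_k<\infty$ for every $k\ge1$.
- **(B)** $j^\alpha\theta_j\to c_0$.
- **(C)** $X$ is centered Gaussian and $\theta_j-\theta_{j+1}\ge M_0^{-1}j^{-\alpha-1}$.

Condition (C) is needed only for lower bounds. These hold for each fixed law of $X$, even if that law is known.

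**Theorem 2.** *Assume (A). Let $\mathcal C$ be either class and $\hat b$ either procedure. The following hold for all large $n$.*

*(i) $\sup_{b\in\mathcal C}\operatorname{Reg}(\hat b,b)\le Cn^{-(2\beta+1)/d}$.*

*(ii) For every $b\in\mathcal C$ and every $m\ge C_1n^{1/d}$,*
$$\mathbb E\|\hat b-b\|^2\le\mathbb E\|\hat b_m-b\|^2-c\min\{1,\;m^{\alpha+1}/n,\;m^q/n^2\}.$$

*(iii) If (B) and (C) also hold, then $\inf_{\tilde b}\sup_{b\in\mathcal C}\operatorname{Reg}(\tilde b,b)\ge cn^{-(2\beta+1)/d}$.*

*The constants in (i) and (ii) depend only on $\beta,M,\sigma$ and the constants in (A).*

At $m\asymp n^{1/(\alpha+2\beta)}$, the margin in (ii) has the order of the minimax risk. The adaptive estimators thus beat the correctly tuned Hall–Horowitz estimator by this amount at every slope in the class.

For the exact result put $\eta_n=\sigma^2/(c_0n)$ and
$$m_n=\Big(\frac{\rho_*q^2M}{4\eta_n}\Big)^{1/d},\qquad \Psi_n=\frac dq\Big(\frac{\alpha qM}4\Big)^{\alpha/d}\rho_*^{\,q/d}\,\eta_n^{(2\beta+1)/d}.$$

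**Theorem 3.** *Assume (A) and (B), let $\mathcal C=\mathcal S^\beta(M)$, and fix $0<\epsilon_0<1$.*

*(i) $\sup_{b\in\mathcal C}\operatorname{Reg}(\hat b^\sharp,b)\le(1+o(1))\Psi_n$. For large $n$, $\hat b^\sharp$ has strictly smaller risk than $\hat b_m$ for all $b\in\mathcal C$ and all $m\ge(1+\epsilon_0)m_n$.*

*(ii) If (C) also holds, then $\inf_{\tilde b}\sup_{b\in\mathcal C}\operatorname{Reg}(\tilde b,b)=(1+o(1))\Psi_n$. For large $n$, no estimator has risk at most that of $\hat b_m$ for all $b\in\mathcal C$ and all $m\ge(1-\epsilon_0)m_n$.*

Selecting a cutoff from the data cannot achieve the rate (2), even in the idealized model where the two eigenbases coincide.

**Proposition 1.** *In model (3) with $v_j=j^\alpha/n$, every estimator that keeps $y_1,\dots,y_{\hat k}$ for a data-driven $\hat k$ and discards the rest has maximum regret at least $cn^{-(2\beta-1/2)/(\alpha+2\beta)}$ over $\{\sum j^{2\beta-1}\mu_j^2\le M\}$, for large $n$.*

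**Remark 2.** Brownian motion satisfies (A)–(C) with $\alpha=2$. For $\beta=3/2$ the minimax risk has order $n^{-2/5}$, the bound of Proposition 1 has order $n^{-1/2}$, and the minimax regret has order $n^{-2/3}$.

## 4 Proofs

We first state six lemmas, which are proved in Section 4.6. The positive constants $c,C$ may change from line to line. Under (8), at least half of the variances in an interval $B$ are at least $\bar v_B/A$, so
$$V_B\ge|B|\,\bar v_B/(2A).\tag{9}$$

### 4.1 Technical lemmas

The first three lemmas concern the sharp procedure.

**Lemma 1.** *(i) $0<\rho_*<\infty$.*

*(ii) For each $\varepsilon>0$ there are $L$ and a finite set $\mathcal N\subset\mathbb R^L$ such that every rule satisfies $\mathbb E\|\delta-\nu\|^2>r(\nu)+\rho_*-\varepsilon$ at some $\nu\in\mathcal N$.*

*(iii) For every $m$, the risk of (7) on a window $W$ is at most*
$$\sum_{j\in W,\,j\le m}v_j+\sum_{j\in W,\,j>m}\mu_j^2+(\rho_*+1/\ell)\bar v_W.$$

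**Lemma 2.** *Consider (4) on one block and drop the subscript $B$. With $u=(1-\lambda V/S)_+$,*
$$\|\hat\mu-\mu\|^2=T+u(\|e\|^2-T-\lambda V).\tag{10}$$
*Suppose the block is fixed, $1<\lambda\le3/2$ and $p=V/\bar v\ge16$. Put $\kappa=\lambda(2-\lambda-4/p)$. The risk is at most each of*
$$V-\frac{\kappa V^2}{V+T},\qquad V-cV\,\mathbb P(S\le2V),\qquad T-cV\,\mathbb P(S>2V)+CVe^{-cp(\lambda-1)^2},$$
*where $c,C$ are absolute.*

**Lemma 3.** *Under (8), for $n\ge n_0(A)$, $\ell P\le m\le N-P$ and all weights $f$ as in Theorem 1,*
$$\mathbb E_X\|\hat b^\sharp-b\|^2\le R_m+(\rho_*+3/\ell)v_{m+P}-(1-1/\ell)\,G_m(f,5mv_m/\ell).$$

The next lemma controls the cost of choosing blocks from the data. Here $h_B$ is the value of (5) on a block $B$ of $\hat b^{\rm iso}$.

**Lemma 4.** *Under (8), for $1\le m\le N$,*
$$\mathbb E_X\sum_{B\subset[1,m]}\bar v_Bh_B\le\frac1{32}\mathbb E_X\sum_{j\le m}h_jv_j+C_Av_m.$$

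The last two lemmas connect the empirical and population eigenbases.

**Lemma 5.** *Assume (A), and let $\gamma,\xi>0$ satisfy $\gamma+\xi<1/2$. There is an event $\Omega$, determined by the design, with $\mathbb P(\Omega^c)=O(n^{-2})$, on which for large $n$ and all $m\le n^\gamma$,*
$$|\hat\theta_m/\theta_m-1|\le2mn^{\xi-1/2},\qquad \|f(\hat K)-f(K)\|_{\rm HS}\le2\operatorname{Lip}(F)\,mn^{\xi-1/2}.$$
*Here $f(\theta)=F(\theta_m/(\theta+\theta_m))$, and $F$ is any Lipschitz function on $[0,1]$.*

**Lemma 6.** *Assume (A) and (C). Let $\Pi,\hat\Pi$ project onto the first $m$ population and empirical eigenfunctions. Put $g_j=|\theta_j-(\theta_m+\theta_{m+1})/2|$ and $\alpha'=\min(\alpha,3/2)$. Then*
$$\mathbb E\sum_jg_j\|(\Pi-\hat\Pi)\phi_j\|^2\le Cm^{2-\alpha'}/n.$$

### 4.2 Proof of Theorem 1

Every initial piece $I$ of a block $B$ satisfies $a_I\le a_B$. Hence the partial sums of $h_jy_j^2-\frac32v_j$ within $B$ are nonpositive, and the total over $B$ is zero if $h_B<1$. Summation by parts gives
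$$\sum_{j\le N}(\chi_j-h_j)(h_jy_j^2-\tfrac32v_j)\ge0$$
for every nondecreasing sequence $\chi_j\le1$. The loss on the first $N$ coordinates is therefore at most $\sum_jQ_j$, where
$$Q_j=(e_j-h_jy_j)^2+\tfrac54(\chi_j-h_j)(h_jy_j^2-\tfrac32v_j).$$
Take $\chi_j=1$ for $j>m$, and $\chi_j=\frac45g_j$ for $j\le m$, where $g$ is a fixed nondecreasing sequence in $[0,1]$.

*Coordinates $j>m$.* Put $u_j=1-h_j$. Expanding,
$$Q_j=\mu_j^2+u_j\big(2y_je_j-\tfrac34y_j^2-\tfrac{15}8v_j\big)-\tfrac14u_j^2y_j^2\le\mu_j^2+\tfrac43u_j\big(e_j^2-\tfrac75v_j\big).$$
Since $u$ is nonincreasing with values in $[0,1]$, the sum of the last terms is at most $\frac43\max_{k\ge m}U_k$. Here $U_k=\sum_{m<j\le k}(e_j^2-\frac75v_j)$.

Let $k_i=\min(2^im,N)$ and $t_i=1/(10v_{k_{i+1}})$. For $j\le k_{i+1}$ we have $\mathbb E_X\exp\{t_i(e_j^2-\frac75v_j)\}\le e^{-t_iv_j/5}$. For each $i\ge0$ with $k_i<N$, the maximal inequality for nonnegative supermartingales and (9) give
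$$\mathbb E_X\max_{k_i<k\le k_{i+1}}(U_k)_+\le t_i^{-1}\exp(-t_iV_{(m,k_i]}/5)\le10A^{i+1}v_m\,e^{-c_A(2^i-1)}.$$
These bounds sum to at most $C_Av_m$.

*Coordinates $j\le m$.* Here
$$Q_j=e_j^2+(g_jh_j-\tfrac14h_j^2)y_j^2-\tfrac32g_jv_j-\tfrac18h_jv_j-2h_j(y_je_j-v_j),$$
and $g_jh_j-h_j^2/4\le g_j^2$. By (5), $h_j$ is a bounded Lipschitz function of $y$. Off a null set the blocks are locally constant. Stein's identity gives, with $B(j)$ the block containing $j$,
$$-2\,\mathbb E_Xh_j(y_je_j-v_j)=-2v_j\,\mathbb E_Xy_j\partial_jh_j\le4\,\mathbb E_X\big(v_jh_jy_j^2/S_{B(j)}\big).$$
The sum over $j\le m$ is at most $4\mathbb E_X\sum_{B\subset[1,m]}\bar v_Bh_B+4v_m$. By Lemma 4, the terms $-\frac18h_jv_j$ absorb it up to $C_Av_m$. Thus
$$\mathbb E_X\|\hat b^{\rm iso}-b\|^2\le R_m+C_Av_m+\sum_{j\le m}\{g_j^2(v_j+\mu_j^2)-\tfrac32g_jv_j\}.$$

Finally take $g_j=\min(1,tf_j)$ with $t=\frac34\sum f_jv_j/\sum f_j^2(v_j+\mu_j^2)$. Without truncation the last sum equals $-\frac9{16}G_m(f,0)$, and truncation at one only decreases it. ∎

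### 4.3 Upper bounds in Theorems 2 and 3

Apply Lemma 5 with $1/(\alpha+1)<\gamma<1/2$ and $\xi<\min\{1/2-\gamma,(\alpha-1)/(2d)\}$. By (10), Lemma 1(iii) and the definition of $N$, both procedures have conditional risk at most $\|b\|^2+C\log n$ for every design. So $\Omega^c$ contributes $O(n^{-2}\log n)$, which is negligible in every assertion.

From now on we work on $\Omega$. There $v_j\sim\sigma^2/(n\theta_j)$ uniformly for $j\le n^\gamma$. It follows that $N\asymp(n\log n)^{1/(\alpha+1)}$ and that (8) holds with a fixed $A$.

Drop the gain in Theorem 1 and Lemma 3, and use $R_{\ell P}\le R_m+V_{\ell P}$ when $m<\ell P$. This gives
$$\mathbb E_X\|\hat b-b\|^2\le R_m+Cm^\alpha/n+C\ell^{12(\alpha+1)}/n,\qquad 0\le m\le N/2.\tag{11}$$
Taking $m=0$ shows that the conditional risk is bounded. For $m>N/2$ we have $R_m\ge c\log n$, so these cutoffs are beaten by a margin of at least one.

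Now fix a small $\varepsilon>0$ and let $\varepsilon n^{1/d}\le m\le N/2$. Put
$$f(\theta)=\big(\min\{1,(\theta_m/\theta)^{s/\alpha}\}-\varepsilon\big)_+,\qquad f_j=f(\hat\theta_j).$$
This is a Lipschitz function of $\theta_m/(\theta+\theta_m)$, with a constant independent of $m$. By Lemma 5,
$$\Big(\sum_{j\le m}f_j^2\mu_j^2\Big)^{1/2}\le\|f(\hat K)b\|\le\|f(K)b\|+C_\varepsilon mn^{\xi-1/2}.$$
By the choice of $\xi$, the square of the last term is $o(V_m)$. Hence for large $n$,
$$\sum_{j\le m}f_j^2(v_j+\mu_j^2)\le2V_m+(1+\varepsilon)\|f(K)b\|^2.\tag{12}$$

*Theorem 2(i) and (ii).* Take $\varepsilon$ small enough that $f_j\ge c$ for $m/2\le j\le m$. Then $\sum f_jv_j\ge cV_m$, while $5mv_m/\ell=o(V_m)$.

We have $f(\theta_j)\le C(j/m)^s$. If $s>0$, also $f(\theta_j)=0$ for $j\le cm$. So $\|f(K)b\|^2\le Cm^{-2s}$ on either class. By (12), the gain in Theorem 1 or Lemma 3 is at least
$$c\min(V_m,\;V_m^2m^{2s})\ge cv_m\min(m,\;m^d/n).$$
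For $m\ge C_1n^{1/d}$ with $C_1$ large, this is at least twice the positive remainder. This proves (ii), and shows that these cutoffs are beaten conditionally on $\Omega$. Applying (11) to the smaller cutoffs proves (i).

*Theorem 3(i).* Keep $C_1$ fixed and let $\varepsilon$ be arbitrarily small. Only $m\le C_1n^{1/d}$ needs attention.

For $m\ge\varepsilon n^{1/d}$ and large $n$, (B) gives $f(\theta_j)\le(j/m)^s$ for all $j$. Thus $\|f(K)b\|^2\le Mm^{-2s}$. Also $f_j\ge(j/m)^s-\varepsilon-o(1)$ uniformly in $j\le m$. Since $\int_0^1x^{s+\alpha}dx=2/q$,
$$\sum_{j\le m}f_jv_j\ge(2/q-\varepsilon-o(1))\,\eta_nm^{\alpha+1}.$$
Furthermore $V_m=o(m^{-2s})$ and $v_{m+P}\sim\eta_nm^\alpha$. Lemma 3 and (12) give
$$\mathbb E_X\|\hat b^\sharp-b\|^2-R_m\le\psi_n(m)+(C\varepsilon+o(1))\Psi_n,\tag{13}$$
where $C$ does not depend on $\varepsilon$ and
$$\psi_n(m)=\rho_*\eta_nm^\alpha-\frac{4\eta_n^2m^q}{q^2M}=\rho_*\eta_nm^\alpha\{1-(m/m_n)^d\}.$$
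By (11), inequality (13) also holds for $m<\varepsilon n^{1/d}$.

The maximum of $\psi_n$ is $\Psi_n$, attained at $(\alpha/q)^{1/d}m_n$. For $m\ge(1+\epsilon_0)m_n$ we have $\psi_n(m)\le-c\Psi_n$. Taking $\varepsilon$ sufficiently small proves both claims. ∎

### 4.4 Lower bounds in Theorems 2 and 3

We place the problem (6) just after coordinate $m$. On the first $m$ coordinates we use a prior of the type introduced by Pinsker (1980), which limits the possible gain. A taper near $m$ controls the effect of estimating the eigenfunctions.

*The prior.* Take $a=0$. Fix $u>0$ and $0<\varepsilon\le1/2$, and take $L,\mathcal N$ from Lemma 1(ii). Put
$$m=\lceil un^{1/d}\rceil,\quad w_j=\frac{\sigma^2}{n\theta_j},\quad w=(1-n^{-1/4})w_m,\quad t_j=\min\Big\{1,\frac{(m+1-j)\log^2m}m\Big\}.$$
Note that $\sum_{j\le m}(t_j^{-1}-1)=o(m)$.

Let the $\zeta_j$ be independent with a common smooth, symmetric, compactly supported density that has variance one and Fisher information at most $1+\varepsilon$. A smooth truncation of the normal density, rescaled, provides one. For $\nu\in\mathcal N$ set
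$$b^\nu=\sum_{j\le m}\tau_j\zeta_j\phi_j+\sqrt w\sum_{l\le L}\nu_l\phi_{m+l}=:b'+b''.$$
For $\mathcal B^\beta(M)$ take $\tau_j^2=M^2t_jm^{-2\beta}/\|\zeta_1\|_\infty^2$. For $\mathcal S^\beta(M)$ take
$$\tau_j^2=(1-\varepsilon)M\,t_jw_jj^{-s}/\Lambda,\qquad\Lambda=\sum_{k\le m}k^sw_k.$$

In both cases $\tau_j^2\le Ct_j/m$ and $m^{2\beta}w\to0$. In the first case $b^\nu\in\mathcal C$ for large $n$. In the second, the numbers $j^{2s}\tau_j^2$ are $O(1/m)$ and sum to at most $(1-\varepsilon)M$. Hoeffding's inequality then gives $\mathbb P(b^\nu\notin\mathcal C)\le e^{-cm}$.

Let $\tilde b$ be any estimator. By projecting it onto a ball containing $\mathcal C$, we may assume it is bounded. Expectations below include the prior.

*The risk of $\tilde b$.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a scalar parameter from below by the reciprocal of the sum of the sample and prior informations. Applied given the other coordinates, it yields for every $\nu$ and $j\le m$
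$$\mathbb E\langle\tilde b-b^\nu,\phi_j\rangle^2\ge\{w_j^{-1}+(1+\varepsilon)\tau_j^{-2}\}^{-1}\ge w_j-(1+\varepsilon)w_j^2/\tau_j^2.$$

For the next $L$ coordinates, let $U$ be the $n\times L$ matrix with entries $\sqrt w\langle X_i,\phi_{m+l}\rangle/\sigma$. By the central limit theorem and the choice of $w$, $\mathbb P(\|U\|\le1)\to1$. Given $z\sim N(\nu,I_L)$, independently draw $b'$, a design conditioned on $\|U\|\le1$, and $z'\sim N(0,I_n)$. Then
$$Y=(\langle X_i,b'\rangle)_{i\le n}+\sigma\{Uz+(I-UU^{\mathsf T})^{1/2}z'\}$$
follows model (1) with slope $b^\nu$.

Averaging $(\langle\tilde b,\phi_{m+l}\rangle/\sqrt w)_{l\le L}$ over the auxiliary draws defines a rule $\delta(z)$. By Jensen's inequality and Lemma 1(ii), some $\nu\in\mathcal N$ therefore satisfies
$$\mathbb E\|\tilde b-b^\nu\|^2\ge\sum_{j\le m}w_j-(1+\varepsilon)\sum_{j\le m}\frac{w_j^2}{\tau_j^2}+\{r(\nu)+\rho_*-\varepsilon-o(1)\}w_m.\tag{14}$$

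*The risk of a cutoff.* Let $k$ attain the minimum in $r(\nu)$, and put $m'=m+k$. The compression of $n\hat K$ to the span of $\phi_1,\dots,\phi_{m'}$ is Wishart with $n-1$ degrees of freedom. Eigenvalue interlacing and the inverse Wishart mean give
$$\mathbb EV_{m'}\le\frac n{n-m'-2}\sum_{j\le m'}w_j=\sum_{j\le m}w_j+(k+o(1))w_m,$$
because $m^2/n\to0$.

Apply Lemma 6 at $m'$. For $j\le m$ we have $g_j\ge c(m+1-j)m^{-\alpha-1}$, so $\tau_j^2\le Cg_jm^{\alpha-1}\log^2m$. Consequently
$$\mathbb E\|(I-\hat\Pi)b'\|^2=\sum_{j\le m}\tau_j^2\,\mathbb E\|(\Pi-\hat\Pi)\phi_j\|^2\le Cm^{\alpha+1-\alpha'}n^{-1}\log^2m=o(w_m).$$
Since $\min_jg_j\ge cm^{-\alpha-1}$ and $m^{\alpha+2}=O(n)$, the lemma also gives $\mathbb E\|\Pi-\hat\Pi\|_{\rm HS}^2\to0$. Hence $\mathbb E\|(I-\hat\Pi)b''\|^2=w\sum_{l>k}\nu_l^2+o(w_m)$. The cross term between $b'$ and $b''$ has mean zero, so
$$\mathbb E\|\hat b_{m'}-b^\nu\|^2\le\sum_{j\le m}w_j+\{r(\nu)+o(1)\}w_m.\tag{15}$$

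*Conclusion.* Subtract (15) from (14). Slopes outside $\mathcal C$ contribute at most $Ce^{-cm}$. Thus, uniformly over estimators,
$$\sup_{b\in\mathcal C}\max_{0\le k\le L}\big(\mathbb E\|\tilde b-b\|^2-\mathbb E\|\hat b_{m+k}-b\|^2\big)_+\ge(\rho_*-\varepsilon-o(1))w_m-(1+\varepsilon)\sum_{j\le m}\frac{w_j^2}{\tau_j^2}.\tag{16}$$

For $\mathcal B^\beta(M)$ the last sum is at most $C_\varepsilon u^dw_m$. Choosing $\varepsilon$ and then $u$ small proves Theorem 2(iii) for this class.

For $\mathcal S^\beta(M)$ the sum is asymptotic to $\Lambda^2/\{(1-\varepsilon)M\}$, and $\Lambda\sim(2/q)\eta_nm^{q/2}$. The right side of (16) is then at least $\psi_n(m)-(C\varepsilon+o(1))\Psi_n$. Choose $u$ so that $m\sim(\alpha/q)^{1/d}m_n$ and let $\varepsilon\to0$. This gives the lower bound $(1-o(1))\Psi_n$.

Finally take $m=\lceil(1-\epsilon_0)m_n\rceil$, where $\psi_n(m)\ge c\Psi_n$. The right side of (16) is positive for small $\varepsilon$, which proves the last claim of Theorem 3. ∎

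### 4.5 Proof of Proposition 1

Choose $m\asymp n^{1/(\alpha+2\beta)}$ with $4m^{2s}V_m\le M$, and put $t=m^{-1/2}$. Under two priors, let $\mu_j\sim N(0,(1\pm t)v_j)$ independently for $j\le m$, and $\mu_j=0$ otherwise. We may assume $\hat k\le m$, since truncation lowers the loss.

The loss of cutoff $k$ is $\|\mu\|^2+\sum_{j\le k}(y_j^2-2y_j\mu_j)$. The posterior mean of the $j$th summand is $\mp ty_j^2/(2\pm t)$. Compare with cutoff $m$ under the plus prior and with cutoff $0$ under the minus prior. If $\mathbb P_\pm$ are the marginal laws of $y$, the two Bayes excess risks sum to at least
$$\frac t3\int S_{[1,m]}\min(d\mathbb P_+,d\mathbb P_-)\ge ctV_m\asymp\sqrt m\,v_m.$$
The inequality holds because the Kullback–Leibler divergence is $O(mt^2)=O(1)$ and $\mathbb P_-(S_{[1,m]}<V_m)\to0$.

A vector $\mu$ outside the class has $\|\mu\|^2>4V_m$, and the risk at it is at most $\|\mu\|^2+V_m$. Such vectors contribute at most $C\operatorname{Var}(\|\mu\|^2)/V_m\le Cv_m$. The maximum regret is therefore at least $cm^{\alpha+1/2}/n$. ∎

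### 4.6 Proofs of the auxiliary lemmas

#### 4.6.1 Proof of Lemma 1

Theorem 3.1 of Bellec and Yang (2020) implies that, under $N(\nu,I_L)$, any finite family of nested orthogonal projections can be aggregated with regret at most an absolute constant. Hence $\rho_*<\infty$.

For any real $t$, consider the sets $\{\delta:\mathbb E\|\delta-\nu\|^2\le r(\nu)+t\}$ in $L_2(N(0,I_L))$. They are convex, and closed by Fatou's lemma. For $\nu=0$ they are also bounded, hence weakly compact. So a family of them that includes one with $\nu=0$ and has empty intersection has a finite subfamily with empty intersection.

Choosing $L$ with $\rho_L>t=\rho_*-\varepsilon$ proves (ii). Next take $L=1$, all $\nu$ and all $t>0$. A common element would have zero risk at $0$, hence vanish almost everywhere, and so violate the bounds for $|\nu|>1$. A finite subfamily therefore has empty intersection, which gives $\rho_1>0$.

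For (iii), put $\nu_j=\mu_j/\sqrt{v_j}$. Jensen's inequality gives
$$\sum_j(\hat\mu_j-\mu_j)^2\le\sum_k(v_k-v_{k-1})\sum_{j\ge k}(\delta_j^{(k)}-\nu_j)^2.$$
Let $r_j=1$ up to the cutoff and $r_j=\nu_j^2$ after it. The inner sum has mean at most $\sum_{j\ge k}r_j+\rho_*+1/\ell$. Summing over $k$ gives the claim. ∎

#### 4.6.2 Proof of Lemma 2

Identity (10) follows from $u^2S=u(S-\lambda V)$ and $S-2\langle y,\mu\rangle=\|e\|^2-T$.

Let $x=S/V$. Stein's unbiased risk estimate $\hat R$ equals $V(x-1)$ for $x\le\lambda$, and is at most $V(1-\kappa/x)$ for $x>\lambda$. Since $\kappa\ge1/4$, we get $\hat R\le V-\frac18V1\{x\le2\}$. This gives the second bound.

For $0\le g\le1$ we also have
$$\hat R/V\le1+g^2x-2g\sqrt\kappa .$$
For $x>\lambda$ this is the arithmetic–geometric mean inequality. For $x\le\lambda$ it suffices to check $x=\lambda$, where $\lambda-1\le1-\kappa/\lambda$. Taking expectations with $g=\sqrt\kappa\,V/(V+T)$ gives the first bound.

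If $\|e\|^2\le\lambda V$, the loss is at most $T-uT$ by (10). If in addition $S>2V$, then $u\ge1/4$ and $T\ge(\sqrt2-\sqrt{3/2})^2V$. Hence the loss is always at most
$$T-cV1\{S>2V\}+(cV+\|e\|^2)1\{\|e\|^2>\lambda V\}.$$
Bernstein's inequality gives $\mathbb P(\|e\|^2>\lambda V)\le e^{-cp(\lambda-1)^2}$, and $\mathbb E\|e\|^4\le3V^2$. The third bound follows by Cauchy–Schwarz. ∎

#### 4.6.3 Proof of Lemma 3

By convexity it suffices to bound the average of the risks over the offsets. Fix an offset, put $\rho=\rho_*+1/\ell$, and let period $i_0$ contain $m$. Define the *excess* of a set of coordinates as its risk minus its contribution to $R_m$. Coordinates outside the periods have zero excess.

By (9), Lemma 2 applies to all blocks and detectors, with $p\ge\ell^4/(2A)$ and $\kappa\ge1-1/\ell$. Its exponential terms sum to at most $CV_Ne^{-c_A\ell^2}$. This is at most $v_1/\ell$ for large $n$, by (8) and $N\le n$. We set these terms aside.

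Since $\hat\imath$ is independent of the windows, we may condition on it when computing their risks. The excesses are then as follows.

- A James–Stein block inside $[1,m]$ has excess at most $-(1-1/\ell)V_B^2/(V_B+T_B)$.
- A block beyond $m$ has excess at most zero.
- A block that straddles $m$ has excess at most $V_B$.
- The selected window has excess at most $\rho\bar v_{W_{\hat\imath}}$, by Lemma 1(iii).

Suppose first that $m\in W_{i_0}$. On $\{\hat\imath=i_0\}$ the positive excess is at most $\rho v_{m+P}$. On $\{\hat\imath=i\}$ with $i\ne i_0$ it is at most $(\rho+\ell^4)\bar v_{W_{\max(i,i_0)}}$.

The detectors pay for the latter cost. If $\hat\imath<i_0$, then $S_{D_{i_0}}\le2V_{D_{i_0}}$. If $\hat\imath=i>i_0$, then $S_{D_i}>2V_{D_i}$. By Lemma 2 the total excess of the detectors is at most
$$-cV_{D_{i_0}}\mathbb P_X(\hat\imath<i_0)-c\sum_{i>i_0}V_{D_i}\mathbb P_X(\hat\imath=i).$$
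For $i\ge i_0$, (8) gives $V_{D_i}\ge\ell^5\bar v_{W_i}/A$. For large $n$ this cancels the cost of $\hat\imath\ne i_0$.

If instead $m\in D_{i_0}$, no window block straddles $m$. The events $\hat\imath>i_0$ are paid for as before, and $\hat\imath\le i_0$ costs at most $\rho v_{m+P}$. The detector $D_{i_0}$ costs at most $\ell^5v_{m+P}$ more. This case occurs for a fraction $\ell^5/P$ of the offsets, so its average extra cost is at most $v_{m+P}/\ell$.

The gain from the blocks in the windows $W_k$, with $k<i_0$ and $k\ne\hat\imath$, remains unused. These blocks cover all but $3P+m\ell^5/P\le4m/\ell$ indices of $[1,m]$. Put $f_B=\min_{j\in B}f_j$. By monotonicity, $\sum_B\sum_{j\in B}(f_j-f_B)v_j\le\ell^4v_m$. Hence $\sum_Bf_BV_B\ge\sum_{j\le m}f_jv_j-5mv_m/\ell$. By Cauchy–Schwarz,
$$\sum_B\frac{V_B^2}{V_B+T_B}\ge\frac{(\sum_Bf_BV_B)^2}{\sum_{j\le m}f_j^2(v_j+\mu_j^2)}\ge G_m(f,5mv_m/\ell),$$
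whatever the value of $\hat\imath$. Adding the terms proves the lemma. ∎

#### 4.6.4 Proof of Lemma 4

Put $\Sigma=\sum_{j\le m}h_jv_j$ and $L=\lceil256A\rceil$, and let $\varepsilon>0$. The last block contained in $[1,m]$ contributes at most $v_m$. Every other such block $B$ has a successor $B'\subset[1,m]$. There are three cases.

*One of $B,B'$ is longer than $L$.* Since $\bar v_Bh_B\le\bar v_{B'}h_{B'}$, (9) bounds the total contribution by $4A\Sigma/L\le\Sigma/64$.

*Both have length at most $L$, and $a_B-a_{B'}>\varepsilon$.* The intervals $(a_{B'},a_B)$ are disjoint. The total contribution is thus at most
$$\frac{v_m}\varepsilon\int_0^\infty\min\{1,3/(2x^2)\}\,dx\le\frac{3v_m}\varepsilon.$$

*Both have length at most $L$, and $a_B-a_{B'}\le\varepsilon$.* Let $\mathcal T_j$ be the event that $|a_I-a_{I'}|\le\varepsilon$ for some intervals of length at most $L$, with $I$ ending at $j$ and $I'$ starting at $j+1$. The total contribution is at most $\sum_{j<m}v_jh_j1_{\mathcal T_j}$.

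The variables $a_I$ and $a_{I'}$ are independent, and $a_{I'}$ has density at most $C_A$ uniformly in $\mu$. To see the latter, note that the variances in $I'$ are comparable. Some coordinate satisfies $|y_i|\ge(S_{I'}/L)^{1/2}$, and on that set the derivative of $S_{I'}^{1/2}$ in $|y_i|$ is at least $L^{-1/2}$. Conditioning on the other coordinates and summing over $i$ gives the density bound. Hence $\mathbb P_X(\mathcal T_j)\le C_A\varepsilon$.

Let $\zeta=\max_{|i-j|\le L}|e_i|/\sqrt{v_i}$. Let $h_j^0$ be the value of $h_j$ when these $e_i$ are set to zero. It is independent of $(\zeta,1_{\mathcal T_j})$. By (5), this change moves $x_j$ by at most $\zeta$, so
$$(1+\zeta)^{-2}\le h_j/h_j^0\le(1+\zeta)^2.$$
Therefore
$$\mathbb E_Xh_j1_{\mathcal T_j}\le\frac{\mathbb E_X(1+\zeta)^21_{\mathcal T_j}}{\mathbb E_X(1+\zeta)^{-2}}\,\mathbb E_Xh_j\le C_A\sqrt\varepsilon\;\mathbb E_Xh_j.$$
Choose $\varepsilon$ with $C_A\sqrt\varepsilon\le1/64$. ∎

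#### 4.6.5 Proof of Lemma 5

Put $\tau=\theta_m$ and $H=(K+\tau)^{-1/2}(\hat K-K)(K+\tau)^{-1/2}$. By (A) and Rosenthal's inequality, $\langle(\hat K-K)\phi_j,\phi_k\rangle$ has $L_{2r}$ norm at most $C_r(\theta_j\theta_k/n)^{1/2}$. Minkowski's inequality gives
$$\big(\mathbb E\|H\|_{\rm HS}^{2r}\big)^{1/r}\le\frac{C_r}n\Big(\sum_j\frac{\theta_j}{\theta_j+\tau}\Big)^2\le\frac{C_rm^2}n.$$
Let $\Omega$ be the event that $\|H\|_{\rm HS}\le mn^{\xi-1/2}$ for all $m\le n^\gamma$. Markov's inequality with large $r$ and a union bound give $\mathbb P(\Omega^c)=O(n^{-2})$.

The operator $\hat K+\tau$ lies between $(1\pm\|H\|)(K+\tau)$. The min–max principle yields the eigenvalue bound.

Put $\Gamma=\tau(K+\tau)^{-1}$ and $\hat\Gamma=\tau(\hat K+\tau)^{-1}$. Then $\hat\Gamma-\Gamma=\Gamma^{1/2}\{(I+H)^{-1}-I\}\Gamma^{1/2}$, so $\|\hat\Gamma-\Gamma\|_{\rm HS}\le2\|H\|_{\rm HS}$ when $\|H\|\le1/2$. Finally,
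$$|\langle\hat\phi_j,\{F(\hat\Gamma)-F(\Gamma)\}\phi_k\rangle|\le\operatorname{Lip}(F)\,|\langle\hat\phi_j,(\hat\Gamma-\Gamma)\phi_k\rangle|.$$
Squaring and summing completes the proof. ∎

#### 4.6.6 Proof of Lemma 6

We use the representation of the PCA excess risk in Reiß and Wahl (2020). Let $D=\Pi-\hat\Pi$, and take matrix entries in the basis $\{\phi_j\}$. Then $D_{jj}=\|D\phi_j\|^2$ for $j\le m$, and $D_{jj}=-\|D\phi_j\|^2$ for $j>m$. Since $\operatorname{tr}D=0$ and $\operatorname{tr}(\hat KD)\le0$,
$$\mathcal E:=\sum_jg_j\|D\phi_j\|^2=\operatorname{tr}(KD)\le\sum_{j,k}(K-\hat K)_{jk}D_{jk}.$$
By symmetry, $\sum_{j,k}\sqrt{g_jg_k}\,D_{jk}^2\le\mathcal E$. Cauchy–Schwarz then gives $\mathcal E\le\sum_{j,k}(K-\hat K)_{jk}^2/\sqrt{g_jg_k}$. Hence
$$\mathbb E\mathcal E\le\frac Cn\Big(\sum_j\theta_jg_j^{-1/2}\Big)^2.$$

The spacing condition gives $g_j\ge cj^{-\alpha}$ for $j\le m/2$. It gives $g_j\ge c(1+|j-m|)m^{-\alpha-1}$ for $m/2<j\le2m$, and $g_j\ge cm^{-\alpha}$ for $j>2m$. The sum is therefore at most $C\sum_{j\le m}j^{-\alpha/2}\le Cm^{1-\alpha'/2}$. ∎
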